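# The Cost of a Lower Bit Error Rate Near Erasure Capacity: Tight LDPC Iteration Bounds for Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive channel decoding for wireless federated learning (FL) lowers the target bit error rate (BER) $b$ from round to round. Its iteration budget comes from an additive law, in which the cost of the BER is separate from the cost of the gap $\epsilon$ to capacity. This paper determines the true joint cost on the binary erasure channel, for which that law is stated. We consider standard low-density parity-check (LDPC) ensembles with vanishing erasure probability, under flooding belief propagation at infinite block length. Let $p$ be the channel erasure probability and $\gamma\sim\epsilon(1-p)/p$. As $\epsilon,b\to0$, the best check-regular ensemble needs

$$\frac{1+o(1)}{\gamma}\left(2+\frac{\pi^2\sqrt{\ln(1/b)}}{\ln^2(1/\gamma)}\right)^{2}$$

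iterations. This law is neither additive nor multiplicative. For irregular check degrees with normalized second factorial moment at most $\kappa$, where $\kappa\ge1$, the optimum is $\Theta\big(1/\gamma+\ln(1/b)/(\tau\ln^4(1/\tau))\big)$, provided that $\tau=\gamma\kappa^3$ is small and $b\le\gamma^2$. The additive law is therefore attainable exactly when $\kappa=\Omega(\epsilon^{-1/3})$. For check-regular ensembles, we also find the optimal coefficients of the logarithmic iteration schedule proposed for wireless FL.

## I. Introduction

### A. Motivation

Qu, Mao, Song and Tsui [1] observed that channel decoding can consume a large share of a client's energy in wireless FL. They let the downlink BER in round $r$ decrease as $b_r\propto(r+1)^{-2}$, and they stop the LDPC decoder accordingly. To convert a BER into an iteration count, they cite Khandekar and McEliece [2] and model the complexity at a fraction $1-\epsilon$ of the capacity of the binary erasure channel (BEC) as

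$$\chi_D=\mathcal O\Big(\log\frac1b\Big)+\mathcal O\Big(\frac1\epsilon\log\frac1\epsilon\Big).\tag{1}$$

This gives the schedule $Q_r=\alpha\log(r+1)+\beta$ for the number of iterations. The code-specific coefficients $\alpha$ and $\beta$ are left undetermined. To know how far the scheme can be improved, one must know how small they can be over all choices of the code.

Two joint laws are natural candidates: the additive law $1/\epsilon+\log(1/b)$ and the multiplicative law $\log(1/b)/\epsilon$. See the discussion of [2] by Sahai and Grover [3, Sec. V]. For the BEC, Sason and Wiechman [4] proved that $\Omega(1/\epsilon)$ iterations are needed when the fraction of degree-two variable nodes does not vanish. Their bound stays finite as $b\to0$, so it does not constrain $\alpha$. Approximate iteration counts were studied numerically in [5], [6].

The coefficient $\alpha$ is governed by the stability margin of the decoder. The classical capacity-achieving sequences [7]–[9] have vanishing margin, a property known as flatness. Flatness is not necessary in general: the recent work [10] gives capacity-achieving ensembles without degree-two variable nodes and studies how their degrees scale. To our knowledge, neither the largest margin at a given gap nor the optimal joint iteration law has been determined.

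### B. Contributions

All results concern standard LDPC ensembles with vanishing erasure probability on a fixed BEC, under flooding decoding at infinite block length.

- For check-regular ensembles, we determine the minimum number of iterations up to a factor $1+o(1)$ as $\epsilon,b\to0$. The converse reduces the problem to an extremal inequality for band-limited functions on $\mathbb R^4$. The extremal function of that inequality yields the matching code.
- For arbitrary check degrees of spread at most $\kappa$, we determine the minimum up to a constant factor when $\gamma\kappa^3$ is small and $b\le\gamma^2$. A spread of order $\epsilon^{-1/3}$ is necessary and sufficient for a BER term that does not depend on $\epsilon$.
- For check-regular ensembles, we find the asymptotically optimal tradeoff between $\alpha$ and $\beta$. We also show that, near capacity and over many rounds, the BER schedule of [1] saves a vanishing fraction of the iterations of the best fixed-iteration scheme.

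### C. Organization

Section II sets up the model. Section III states the bounds and applies them to iteration control. Section IV compares them with earlier estimates, and Section V concludes. The longer proofs are in the Appendix.

## II. System Model and Preliminaries

Table I collects the main symbols. An integral without limits is over $[0,1]$.

**Table I. Key notations**

| Notation | Definition |
|---|---|
| $p$, $R_c$ | Channel erasure probability, design rate |
| $\epsilon$ | Multiplicative gap to capacity |
| $\gamma$, $\ell$ | $\gamma=\dfrac{\epsilon(1-p)}{p+\epsilon(1-p)}$ and $\ell=\ln(1/\gamma)$ |
| $d$, $\nu$ | Mean and spread of the check degrees |
| $P_t$ | Bit erasure probability after $t$ iterations |
| $Q(b)$ | Smallest $t$ with $P_t\le b$ |
| $R$, $b_r$ | Number of FL rounds, target BER in round $r$ |

### A. Wireless FL

The server broadcasts the global model with one LDPC code in every round. We take the target $b_r=b_0/(r+1)^2$ from [1, Corollary 1], with $b_0\in(0,1)$ fixed. No other part of the learning analysis is used.

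As in [1], every decoding iteration is charged the same cost. We identify the BER with the bit erasure probability. Guessing the erased bits halves it, which does not affect any asymptotic statement below.

### B. LDPC Decoding

**Assumption 1** (Erasure Downlink). The channel is a BEC with fixed erasure probability $p\in(0,1)$.

**Assumption 2** (Standard Ensemble). The edge degree distributions are polynomials $\lambda(y)=\sum_{i\ge2}\lambda_iy^{i-1}$ and $\rho(z)=\sum_{j\ge2}\rho_jz^{j-1}$. The decoder uses the flooding schedule, and the block length tends to infinity first.

The design rate satisfies $1-R_c=\int\rho/\int\lambda$. Density evolution [11] gives

$$y_0=1,\qquad y_{t+1}=T(y_t)\triangleq1-\rho\big(1-p\lambda(y_t)\big),\qquad P_t=p\,\frac{\int_0^{y_t}\lambda}{\int\lambda}.\tag{2}$$

**Assumption 3** (Admissibility). $R_c\ge(1-\epsilon)(1-p)$, and $P_t\to0$ as $t\to\infty$.

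We call such an ensemble *admissible*. Let $J$ be the degree of a uniformly chosen check node. Its mean and its *spread* are

$$d\triangleq\mathbb EJ=\frac1{\int\rho},\qquad \nu\triangleq\frac{\mathbb E[J(J-1)]}{(\mathbb EJ)^2}=\frac{\rho'(1)}d\ge\frac12 .$$

The ensemble is *check-regular* if $\rho(z)=z^{d-1}$, in which case $\nu<1$. The variable degrees are never restricted.

Define $A(y)=dp\lambda(y)$ and $B(X)=1-\rho(1-X/d)$, so that $T=B\circ A$. Let $\Psi:[0,1]\to[0,d]$ be the inverse of $B$. The *gap function* is $g=\Psi-A$. The next lemma is the usual area argument [8], [12].

**Lemma 1.** *An ensemble is admissible if and only if $g>0$ on $(0,1]$ and $\int g\le\gamma$. In that case $\int A<1$, and*

$$\Psi(y)-\Psi(T(y))=g(y),\qquad \frac p2A'(0)\,y_t^2\le p\int_0^{y_t}A\le P_t\le y_t^2.\tag{3}$$

*Proof.* Since $T$ is continuous and increasing, $y_t\to0$ if and only if $T(y)<y$ on $(0,1]$. This is the condition $g>0$. Next, $\int\Psi=d\int\rho=1$ and $\int A=p/(1-R_c)$. Thus $\int g=1-p/(1-R_c)$, and the rate condition reads $\int g\le\gamma$. Finally, $P_t=(1-R_c)\int_0^{y_t}A$ with $1-R_c>p$, and $\int_0^y\lambda\le y^2\int\lambda$. ∎

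## III. Optimal Number of LDPC Decoding Iterations

We first bound the speed of the decoder near $y=0$. We then derive the iteration laws and apply them to the FL schedule.

### A. Effect of the Gap to Capacity on the Decoding Speed

**Lemma 2.** *Fix $\eta\in(0,1/8)$. As $\epsilon\to0$, uniformly over admissible check-regular ensembles and $0<y\le\eta/2$,*

$$\frac{g(y)}y\le e^{2\eta}\,\frac{\ell^4}{2\pi^4}\left(\int_0^\eta g+o(\gamma)\right).\tag{4}$$

*Proof.* See Appendix A. ∎

**Remark 1.** The fourth power has a simple informal explanation. A bounded analytic function, known to accuracy $\gamma$, behaves like a polynomial of degree about $\ell$, as in stable extrapolation [13]. Such a polynomial can concentrate on an end interval of length about $\ell^{-2}$, but on none much shorter. A triangle with this base and area $\gamma$ has slope of order $\gamma\ell^4$.

### B. BER vs. Number of Iterations: Regular Checks

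The area $\gamma$ must be shared between the neighborhood of $y=0$ and the rest of the decoding trajectory. For a share $w\in(0,1)$ spent near zero, define

$$\mathcal Q_w(b)\triangleq\frac1\gamma\left(\frac4{1-w}+\frac{\pi^4\ln(1/b)}{w\,\ell^4}\right).\tag{5}$$

**Lemma 3.** *For every $\zeta\in(0,1/2)$ there is $b_\zeta>0$ such that the following holds for all sufficiently small $\epsilon$. Each admissible check-regular ensemble has a number $w\in(0,1)$ with $Q(b)\ge(1-\zeta)\mathcal Q_w(b)$ for all $b\le b_\zeta$.*

*Proof.* See Appendix B. ∎

**Lemma 4.** *For every $\zeta\in(0,1/2)$, all sufficiently small $\epsilon$, and every $w\in[\zeta,1-\zeta]$, there is an admissible check-regular ensemble of degree $d=\lceil12\ell/p\rceil$ with $Q(b)\le(1+\zeta)\mathcal Q_w(b)$ for all $b\in(0,1)$.*

*Proof.* See Appendix C. ∎

**Theorem 1.** *Under Assumptions 1–3, let $Q^*_{\rm reg}(\epsilon,b)$ be the minimum of $Q(b)$ over check-regular ensembles of any check degree. As $\epsilon\to0$ and $b\to0$, at any relative speed,*

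$$Q^*_{\rm reg}(\epsilon,b)=\frac{1+o(1)}\gamma\left(2+\frac{\pi^2\sqrt{\ln(1/b)}}{\ell^2}\right)^2.\tag{6}$$

*Proof.* For $x,x'>0$, the minimum over $w$ of $x^2/(1-w)+x'^2/w$ is $(x+x')^2$. Lemma 3 therefore gives the lower bound. Moving the minimizing $w$ into $[\zeta,1-\zeta]$ increases (5) by a factor of at most $1/(1-\zeta)$. Lemma 4 then gives the upper bound. Let $\zeta\to0$. ∎

**Remark 2.** While $\ln(1/b)=o(\ell^4)$, the optimum is $(4+o(1))/\gamma$, so a lower BER is free to first order. When $\ln(1/b)\gg\ell^4$, the cost is asymptotically $\pi^4/(\gamma\ell^4)$ iterations per unit of $\ln(1/b)$. This coefficient is unbounded, which rules out the additive law. It is also $o(1/\epsilon)$, which rules out the multiplicative law as a lower bound.

### C. BER vs. Number of Iterations: Irregular Checks

**Theorem 2.** *There are an absolute constant $\tau_0>0$ and a constant $\epsilon_0=\epsilon_0(p)>0$ with the following property. Let $\epsilon\le\epsilon_0$, $\kappa\ge1$, $\tau\triangleq\gamma\kappa^3\le\tau_0$ and $b\le\gamma^2$. Under Assumptions 1–3, the minimum of $Q(b)$ over all ensembles with $\nu\le\kappa$ is*

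$$\Theta\left(\frac1\gamma+\frac{\ln(1/b)}{\tau\ln^4(1/\tau)}\right),\tag{7}$$

*with constants depending at most on $p$. A single ensemble with $d=\mathcal O(\ell^2)$ satisfies the upper bound for all $b\in(0,1)$.*

*Proof.* Appendix D proves the lower bound, and Appendix E gives the construction. ∎

**Corollary 1.** *Consider a family of admissible ensembles with $\epsilon\to0$. Suppose that $Q(b)\le C\ln(1/b)+\beta(\epsilon)$ for all $b$, where $C$ is a constant and $\beta$ is any function. Then $\nu=\Omega(\epsilon^{-1/3})$. Conversely, some family with $\nu=\mathcal O(\epsilon^{-1/3})$ has $Q(b)=\mathcal O(\ln(1/b)+1/\epsilon)$.*

*Proof.* Take $\kappa=\max\{1,\nu\}$. If $\tau\le\tau_0$, letting $b\to0$ in (7) shows that $\tau\ln^4(1/\tau)$ is bounded away from zero. Hence $\tau=\Omega(1)$ in every case. For the converse, take $\tau=\tau_0$. ∎

### D. LDPC Decoding Iteration Control

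**Corollary 2.** *Consider admissible check-regular ensembles and the targets $b_r=b_0/(r+1)^2$.*

*(a) Fix $\bar\alpha,\bar\beta>0$, and allow*

$$Q_r=\left\lceil\frac{\bar\alpha}{\gamma\ell^4}\ln(r+1)+\frac{\bar\beta}\gamma\right\rceil$$

*iterations in round $r$. For all sufficiently small $\epsilon$, some ensemble meets the target in every round $r\ge0$ if*

$$\frac{2\pi^4}{\bar\alpha}+\frac4{\bar\beta}<1,\tag{8}$$

*and none does if the left-hand side exceeds $1$.*

*(b) As $\epsilon\to0$ and $R\to\infty$, the minimum of $\sum_{r<R}Q(b_r)$ is $(1+o(1))\,R\,Q^*_{\rm reg}(\epsilon,b_{R-1})$.*

*Proof.* (a) We have $\ln(1/b_r)=2\ln(r+1)+\ln(1/b_0)$. Under (8), choose $w$ with $w>2\pi^4/\bar\alpha$ and $1-w>4/\bar\beta$. Apply Lemma 4 with small $\zeta$. The term $\ln(1/b_0)$ contributes only $o(1/\gamma)$.

Conversely, suppose that an ensemble meets all targets, and take $w$ from Lemma 3. Letting $r\to\infty$ gives $w\ge(1-\zeta)2\pi^4/\bar\alpha$. One fixed $r$ with $b_r\le b_\zeta$ gives $1-w\ge(1-\zeta)4/(\bar\beta+o(1))$. Add these inequalities and take $\zeta$ small.

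(b) For the upper bound, use the code that is optimal for $b_{R-1}$ in every round. For the lower bound, apply Theorem 1 to the rounds with $r+1\ge R/\ln R$. In these rounds $\ln(1/b_r)=(1+o(1))\ln(1/b_{R-1})$. ∎

## IV. Comparison With Earlier Estimates

Let $L_2$ be the fraction of degree-two variable nodes. For $b<pL_2$, the bound of [4, Theorem 1] is

$$Q(b)\ge\frac{2(\sqrt{pL_2}-\sqrt b)^2}{(1-p)\epsilon}.$$

For admissible check-regular ensembles, $A'(0)=2pL_2/(1-R_c)\to1$ by Appendix B. Thus $L_2\to1/2$, and the bound becomes $(1+o(1))/\gamma$. Theorem 1 raises it by a factor of four, adds the dependence on $b$, and shows that the result is attained. Table II summarizes the comparison.

**Table II. Iteration counts for check-regular ensembles as $\epsilon,b\to0$**

| Estimate | $\ln(1/b)\ll\ell^4$ | $\ln(1/b)\gg\ell^4$ |
|---|---|---|
| Lower bound of [4] | $1/\gamma$ | $1/\gamma$ |
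| Additive law (order) | $1/\gamma$ | $1/\gamma+\ln(1/b)$ |
| Multiplicative law (order) | $\ln(1/b)/\gamma$ | $\ln(1/b)/\gamma$ |
| **Optimum (Theorem 1)** | $4/\gamma$ | $\pi^4\ln(1/b)/(\gamma\ell^4)$ |

These comparisons are asymptotic, and we report no simulations. In particular, Corollary 2(b) does not conflict with the savings measured in [1] for a short code on a Gaussian channel over a few dozen rounds.

## V. Conclusion

For standard LDPC ensembles on the BEC, the cost of a lower BER depends on the gap to capacity. We found this dependence with sharp constants for regular checks, and up to constant factors for irregular checks in the range of Theorem 2. A gap-independent BER term, as suggested by (1), requires a check-degree spread of order at least $\epsilon^{-1/3}$.

The results count flooding iterations. They do not bound the work of a serial peeling decoder, which uses each edge only once. They also do not cover other channels, finite block lengths, or concatenated, multi-edge and coupled codes.

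## Appendix

We use two preliminary facts. First, for a check-regular ensemble,

$$\Psi(y)=d\big(1-(1-y)^{1/(d-1)}\big)=\sum_{k\ge1}c_ky^k,\qquad c_k=\frac d{(d-1)k}\prod_{i=1}^{k-1}\Big(1-\frac1{(d-1)i}\Big).\tag{9}$$

Thus $0\le c_k\le2/k$. If $d\ge3$, the $i$-th factor is at least $i/(i+1)$, so $c_k\ge k^{-2}$. If the ensemble is admissible, then for complex $|y|<1$,

$$|g(y)|\le\Psi(|y|)+A(|y|)\le2\Psi(|y|)\le\frac{4|y|}{1-|y|}.\tag{10}$$

Second, let $\Phi(s)$ be the average of $e^{is\xi_1}$ over $\xi$ in the unit ball of $\mathbb R^4$. This function is even and entire. On the real line it is real and tends to zero at infinity. We use the convention $\hat f(\xi)=\int_{\mathbb R^4}f(x)e^{-i\xi\cdot x}dx$. The transform of $\Phi(\sigma|x|)$ is then a multiple of the indicator of the ball of radius $\sigma$, which has volume $\pi^2\sigma^4/2$. The definition and Plancherel's theorem give

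$$\Phi(0)=1,\qquad|\Phi(s)|\le e^{|\operatorname{Im}s|},\qquad\int_{\mathbb R^4}\Phi(\sigma|x|)^2dx=2\pi^2\int_0^\infty\Phi(\sigma s)^2s^3ds=\frac{32\pi^2}{\sigma^4}.\tag{11}$$

### A. Proof of Lemma 2

We use the solution of Turán's extremal problem for the ball, due to Siegel [14]; see also [15], [16]. In dimension four it states the following. *If $F\ge0$ is continuous and integrable on $\mathbb R^4$, and $\hat F$ vanishes outside the centered ball of radius $\Omega$, then for every $x_0$,*

$$F(x_0)\le\frac{\pi^2(\Omega/2)^4/2}{(2\pi)^4}\int_{\mathbb R^4}F=\frac{\Omega^4}{512\pi^2}\int_{\mathbb R^4}F.\tag{12}$$

*Step 1: Lifting to $\mathbb R^4$.* Put $G(y)=g(y)/y$ and

$$f(x)=G(\tanh^2|x|)\,e^{-3|x|^2}\ge0 .$$

With $y=\tanh^2s$ we have $y\,dy=2\tanh^3s\operatorname{sech}^2s\,ds$. Moreover,

$$\tanh^3s\operatorname{sech}^2s\ge s^3\operatorname{sech}^5s\ge s^3e^{-3s^2}.$$

Hence, for every $Y\le1$,

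$$\int_{\tanh^2|x|\le Y}f(x)\,dx\le\pi^2\int_0^Yg.\tag{13}$$

*Step 2: Decay of $\hat f$.* Let $z=x+iv\in\mathbb C^4$ with $|v|\le\theta<\pi/4$. Let $s=s_1+is_2$ be either square root of $\sum_jz_j^2$. Then $2s_2^2=|s^2|-\operatorname{Re}s^2\le2|v|^2$ and $|s_1|\le|x|+1$. Therefore

$$1-|\tanh s|^2=\frac{2\cos2s_2}{\cosh2s_1+\cos2s_2}\ge\cos(2\theta)\,e^{-2|x|-2}.$$

Since $\tanh^2s$ is even in $s$, the function $f$ extends holomorphically to the tube $|v|<\pi/4$. By (10), $|f(x+iv)|\le C_\theta e^{2|x|-3|x|^2}$. Shifting the contour in the direction $-\xi/|\xi|$ gives

$$|\hat f(\xi)|\le C'_\theta e^{-\theta|\xi|},$$

where $C'_\theta$ does not depend on the ensemble.

*Step 3: Truncation and localization.* Fix $\omega>4/\pi$, and choose $\theta<\pi/4$ with $\theta\omega>1$. Let $f_1$ be the real function obtained by restricting $\hat f$ to $|\xi|\le\omega\ell$. By Step 2,

$$\Delta\triangleq\|f-f_1\|_\infty=\mathcal O(\ell^3\gamma^{\theta\omega})=o(\gamma).$$

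Given $y\le\eta/2$, choose $x_0$ with $\tanh^2|x_0|=y$, and set

$$\varphi(x)=\Phi\big(\sqrt\ell\,|x-x_0|\big)^2,\qquad F=(f_1+\Delta)\varphi .$$

Then $0\le f\varphi\le F\le(f+2\Delta)\varphi$, and $\hat F$ vanishes outside the ball of radius $\omega\ell+2\sqrt\ell$.

We have $\varphi\le1$ everywhere. On the set $\tanh^2|x|>\eta$, the distance $|x-x_0|$ is bounded below in terms of $\eta$, so $\varphi=o(1)$ there. By (11) and (13),

$$\int_{\mathbb R^4}F\le\pi^2\int_0^\eta g+o(\gamma).$$

Now (12) yields

$$G(y)e^{-3|x_0|^2}\le F(x_0)\le\frac{(\omega\ell+2\sqrt\ell)^4}{512}\left(\int_0^\eta g+o(\gamma)\right).$$

Finally, $3|x_0|^2\le3y/(1-y)^2\le2\eta$ and $(4/\pi)^4/512=1/(2\pi^4)$. Since $\omega>4/\pi$ is arbitrary and $\int_0^\eta g\le\gamma$, this proves (4). ∎

### B. Proof of Lemma 3

Fix a small $\eta>0$. Write $\gamma_1=\int_0^\eta g$ and $\gamma_2=\int_\eta^1g$. All limits are as $\epsilon\to0$, uniformly over the ensembles.

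*Step 1: Limiting shape.* Since $g\ge\max\{0,\Psi-dp\}$,

$$\gamma\ge\int_{dp}^d(1-B(X))\,dX=(1-p)^d .$$

Hence $d\to\infty$, and $\Psi'(y)\to1/(1-y)$ uniformly on $[0,1-\eta]$.

By (10), the gap functions form a normal family on the unit disc. Every limit is nonnegative on $[0,1)$ with integral zero, so it vanishes identically. Thus $g\to0$ and $g'\to0$ uniformly on $[0,1-\eta]$. In particular $A'(0)\to1$, and (3) gives $P_t\ge py_t^2/3$. Since $\Psi'\ge1$, (3) also gives

$$y-T(y)\le g(y).\tag{14}$$

*Step 2: The middle of the trajectory.* Let $t_1$ be the first time with $y_t\le1-\eta$, and $t_2$ the last time with $y_t\ge\eta$. By (14) and the monotonicity of $T$,

$$y_{t_1}\ge T(1-\eta)=1-\eta-o(1),\qquad y_{t_2}=\eta+o(1).$$

Let $t_1\le t<t_2$. By (14) and $g'=o(1)$, we have $g\ge(1-o(1))g(y_t)$ on $[y_{t+1},y_t]$. Also $g(y_t)=\int_{y_{t+1}}^{y_t}\Psi'$. The Cauchy–Schwarz inequality gives

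$$\int_{y_{t+1}}^{y_t}g\ge(1-o(1))(y_t-y_{t+1})\int_{y_{t+1}}^{y_t}\Psi'\ge(1-o(1))\left(\int_{y_{t+1}}^{y_t}\sqrt{\Psi'}\right)^2 .$$

Summing over $t$ and applying Cauchy–Schwarz again,

$$t_2-t_1\ge\frac{I_\eta^2-o(1)}{\gamma_2},\qquad I_\eta\triangleq\int_\eta^{1-\eta}\frac{dy}{\sqrt{1-y}}.$$

*Step 3: The end of the trajectory.* Put $\delta=e^{2\eta}\ell^4(\gamma_1+\eta\gamma)/(2\pi^4)$, which tends to zero. By Lemma 2 and (14), $T(y)\ge(1-\delta)y$ for $y\le\eta/2$. Monotonicity gives $y_{t_2+t}\ge(\eta/2)(1-\delta)^t$. Hence, for every $b<b'\triangleq p\eta^2/12$,

$$Q(b)\ge(1-o(1))\left(\frac{I_\eta^2}{\gamma_2}+\frac{e^{-2\eta}\pi^4\ln(b'/b)}{(\gamma_1+\eta\gamma)\ell^4}\right).$$

Set $w=(\gamma_1+\eta\gamma)/((1+\eta)\gamma)\in(0,1)$. Then $\gamma_2\le(1+\eta)(1-w)\gamma$. For $b\le(b')^{1/\eta}$ we have $\ln(b'/b)\ge(1-\eta)\ln(1/b)$. Since $I_\eta\to2$ as $\eta\to0$, a sufficiently small $\eta=\eta(\zeta)$ proves the lemma. ∎

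### C. Proof of Lemma 4

We subtract a designed gap function from (9), and then truncate the series as in the right-regular construction [8]. Fix a small $\eta\in(0,1/2)$ and set

$$\gamma_1=(1-\eta)w\gamma,\quad\gamma_2=(1-\eta)(1-w)\gamma,\quad\sigma=\frac{2(1-\eta)\ell}\pi,\quad q=1-\ell^{-3}.$$

Define

$$H_1(y)=\frac{\gamma_1\sigma^4}{32}\,y\,\Phi\big(\sigma\operatorname{artanh}\sqrt y\big)^2,\qquad H_2(y)=\frac{\gamma_2}2\,\frac{1-e^{-\ell y/2}}{\sqrt{1-y}},$$

and $h(y)=H_1(qy)+H_2(qy)=\sum_{k\ge1}h_ky^k$. Because $\Phi$ is even, $H_1$ is holomorphic on the unit disc. Clearly $\int H_2\le\gamma_2$. For $y=\tanh^2s$ we have $y\,dy\le2s^3ds$, so (11) gives $\int H_1\le\gamma_1$.

*Step 1: Nonnegative coefficients.* On the unit disc, $|\operatorname{Im}\operatorname{artanh}\sqrt y|<\pi/4$. By (11),

$$|H_1|\le\gamma\ell^4e^{\pi\sigma/2}=\ell^4\gamma^\eta .$$

Also $|H_2(y)|\le\gamma^{1/2}/(1-|y|)$. Cauchy's estimate for $H_1+H_2$ on the circle $|y|=\sqrt q$ gives, for small $\epsilon$ and all $k\ge1$,

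$$|h_k|\le4\ell^7\gamma^\eta e^{-k/(2\ell^3)}\le k^{-2}\le c_k .$$

Thus $\Psi-h$ has coefficients in $[0,4/k]$. Their sum is $d-h(1)>dp$.

*Step 2: The ensemble.* Form $A$ by keeping the lowest-order terms of $\Psi-h$ until their coefficients sum to $dp$, taking only part of the last term if necessary. Set $\lambda=A/(dp)$ and $\rho(z)=z^{d-1}$.

If $N=\deg A$, then $12\ell\le dp\le4(1+\ln N)$, so $N\ge\gamma^{-3}/e$. The discarded terms have degree at least $N$, and their coefficients sum to at most $d$. Hence $g\ge h>0$ on $(0,1]$, and

$$\int g\le\frac{\gamma_1+\gamma_2}q+\frac dN\le\gamma .$$

By Lemma 1, the ensemble is admissible.

*Step 3: Reaching $y\le\ell^{-3}$.* The function $H_2(qy)$ is increasing and at most $g(y)$. By (3), every iteration satisfies

$$\int_{y_{t+1}}^{y_t}\frac{\Psi'(y)}{H_2(qy)}\,dy\ge1 .$$

Use $1/(1-e^{-x})\le1+1/x$ and $\sqrt{1-qy}\le\sqrt{1-y}+\ell^{-3/2}$. The decoder then reaches $y_t\le\ell^{-3}$ within

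$$1+\frac2{\gamma_2}\int_{\ell^{-3}}^1\Psi'(y)\Big(1+\frac2{q\ell y}\Big)\big(\sqrt{1-y}+\ell^{-3/2}\big)\,dy$$

iterations. Here $\int\Psi'(y)\sqrt{1-y}\,dy\le2d/(d-1)$ and $\ell^{-3/2}\int\Psi'=\ell^{-3/2}d=o(1)$. The term $2/(q\ell y)$ contributes $\mathcal O(\ln\ell/\ell)$ to the integral. The count is therefore at most $(4+o(1))/\gamma_2$.

*Step 4: Reaching $b$.* On $[0,\ell^{-3}]$ we have $\Psi'=1+o(1)$ and $\Phi(\sigma\operatorname{artanh}\sqrt{qy})=1+o(1)$. Thus $T(y)\le(1-\delta)y$ there, with

$$\delta=(1-o(1))\frac{\gamma_1\sigma^4}{32}=(1-o(1))(1-\eta)^5\,\frac{w\gamma\ell^4}{2\pi^4}.$$

Since $P_t\le y_t^2$, another $\lceil\ln(1/b)/(2\delta)\rceil$ iterations suffice. All estimates are uniform in $w$ and $b$, so a small $\eta=\eta(\zeta)$ completes the proof. ∎

### D. Proof of the Lower Bound in Theorem 2

Let $n=\lceil\ln(1/\tau)\rceil$ and $a=A'(0)$. Note that $\gamma\nu^3\le\tau$.

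A few checks of very high degree can destroy any uniform analytic bound on $\Psi$, so Appendix A no longer applies. We instead use the signs of the derivatives of $B(X)/X$.

*Step 1: The size of $a$.* Write $A(y)=\sum_ka_ky^k$. Since $\sum_ka_k/(k+1)\le1$, for complex $|y|\le1/2$ we have

$$|A(y)-ay|\le\max_{k\ge2}(k+1)|y|^k=3|y|^2 .\tag{15}$$

The function $B$ is concave with $B'(0)=\nu$. Hence $\Psi(y)\ge y/\nu$, and $g\ge0$ gives $a\le1/\nu\le2$. If $a\le1/(2\nu)$, then

$$\gamma\ge\int_0^{1/(6\nu)}\Big(\frac y{2\nu}-3y^2\Big)dy=\frac1{432\nu^3}.$$

This is impossible when $\tau_0<1/432$. Therefore $a>1/(2\nu)$, and $\gamma/a^3\le8\tau$.

*Step 2: Inverting $A$.* Apply Rouché's theorem and (15) on the circle $|y|=a/6$. This shows that $A^{-1}$ is holomorphic on $|X|<a^2/12$ and bounded there by $a/6$. The Schwarz lemma gives $|A^{-1}(X)|\le2|X|/a$.

Put $X_0=a^2/60$ and $F=F_1-F_2$, where

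$$F_1(u)=\frac{a\,A^{-1}(X_0u)}{X_0u},\qquad F_2(u)=\frac{a\,B(X_0u)}{X_0u}.$$

Then $|F_1|\le2$ on $|u|<5$. The identity

$$\frac{B(X)}X=\frac1d\sum_j\rho_j\sum_{i=0}^{j-2}\Big(1-\frac Xd\Big)^i$$

shows that $(-1)^nF_2^{(n)}\ge0$ on $[0,1]$. Cauchy's estimate for $F_1$ therefore gives the one-sided bound

$$\frac{(-1)^nF^{(n)}(u)}{n!}\le2\cdot4^{-n},\qquad0\le u\le1.\tag{16}$$

The region $\{(X,y):A(y)<X<\Psi(y)\}$ has area at most $\gamma$. Its section at $0<X\le X_0$ is the interval $B(X)<y<A^{-1}(X)$, which is nonempty because $T(y)<y$. Hence $F\ge0$ on $[0,1]$, and

$$\int_0^1uF(u)\,du\le\frac{a\gamma}{X_0^2}=\mathcal O(\tau).\tag{17}$$

*Step 3: Extrapolation to zero.* For $\vartheta\in[1/2,1]$, interpolate $F$ at the nodes $u_i=\vartheta i^2/n^2$, $1\le i\le n$. For $0\le u\le1/(2n^2)$, the Lagrange basis polynomials satisfy

$$|\mathcal L_i(u)|\le|\mathcal L_i(0)|=\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(n!)^2}{(n-i)!\,(n+i)!}\le2 .$$

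The interpolation remainder is $\frac{(-1)^nF^{(n)}(\xi)}{n!}\prod_i(u_i-u)$ for some $\xi\in[0,1]$, and the product lies in $[0,1]$. By (16),

$$F(u)\le2\sum_iF(u_i)+2\cdot4^{-n}.$$

The average of $F(u_i)$ over $\vartheta$ is at most $(4n^4/i^4)\int_0^1uF(u)\,du$. Summing over $i$ and using (17), we obtain $F(u)=\mathcal O(\tau n^4)$ for $u\le1/(2n^2)$.

*Step 4: The BER term.* Let $y\le y_*\triangleq a/(240n^2)$ and $X=A(y)$. By (15), $X\le2ay\le X_0/(2n^2)$. Thus

$$y-T(y)=\frac Xa\,F(X/X_0)\le\delta y,\qquad\delta=C\tau n^4,$$

with an absolute constant $C$. For small $\tau_0$ we have $\delta\le1/2$. Since $a^3\ge\gamma/(8\tau)$, we also have $ay_*^2/2\ge\gamma$. The monotonicity of $T$ gives $y_t\ge y_*(1-\delta)^t$, and (3) gives

$$P_t\ge p\gamma\,e^{-4\delta t}\qquad\text{for all }t\ge0.$$

If $\gamma\le p^2$ and $b\le\gamma^2$, then $p\gamma\ge b^{3/4}$. Hence $Q(b)\ge\ln(1/b)/(16\delta)$.

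*Step 5: The gap term.* This step is a variant of the triangle argument in [4], included for completeness. Let $Q=Q(b)$. Put $z_t=1-\Psi(y_t)/d$ for $t\le Q$, so that $z_0=0$, and put $z_{Q+1}=1$.

On $[y_{t+1},y_t]$ we have $g(y)\ge\Psi(y)-\Psi(y_{t+1})$. Using (3) and the substitution $y=1-\rho(z)$,

$$\gamma+\frac bp\ge\int_{y_Q}^1g+\int_0^{y_Q}\Psi\ge\sum_{t=0}^Qd\int_{z_t}^{z_{t+1}}(z_{t+1}-z)\rho'(z)\,dz .$$

By Taylor's formula, the $t$-th summand equals

$$\mathbb E\big[z_{t+1}^J-z_t^J-Jz_t^{J-1}(z_{t+1}-z_t)\big].$$

By the convexity of $z^{J/2}$, this is at least $\mathbb E\big[(z_{t+1}^{J/2}-z_t^{J/2})^2\big]$. Cauchy–Schwarz bounds the sum below by $1/(Q+1)$. Since $b/p\le\gamma$, we get $Q+1\ge1/(2\gamma)$. Together with Step 4, this proves the lower bound. ∎

### E. Proof of the Upper Bound in Theorem 2

If $\kappa\le3$, Lemma 4 with $w=1/2$ suffices. Otherwise put $a=3/\kappa<1$, so that $a^3\tau=27\gamma$ and $\gamma\le a$.

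We construct an ensemble with $1-p/(1-R_c)=\mathcal O(\gamma)$. Running the construction with $\gamma$ divided by a suitable constant then gives an admissible ensemble, and changes (7) only by a constant factor. All estimates are uniform in $\kappa$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A *Bernstein function* is a nonnegative function on $[0,\infty)$ with a completely monotone derivative. Such functions are closed under composition. If $\Gamma$ is a continuous Bernstein function with $\Gamma(0)=0$, then $e^{-\Gamma}$ is the Laplace transform of a probability measure [17, Ch. 1 and 3].

*Step 1: A perturbed square root.* Let $n=\lfloor c_0\ln(1/\tau)\rfloor$ for a small absolute constant $c_0$. We take $\tau_0$ small enough that $n\ge1$. Define the polynomial $K_n$ by

$$K_n(\sin^2\theta)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^6 .$$

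With $v=u/(2+u)$, put

$$E(u)=\tau(1-v)^2\big[n^4vK_n(v)+1-(1-v)^n\big].$$

On $[0,1]$ we have $0\le K_n(v)\le\min\{1,(n^2v)^{-3}\}$. For $v\le n^{-2}$ we have $K_n(v)\ge(2/\pi)^6$. Since $du=2\,dv/(1-v)^2$, it follows for small $\tau_0$ that

$$\begin{gathered}0\le E\le1,\qquad\int_0^\infty E(u)\,du\le5\tau,\\ E(u)\ge c\tau\min\{1,nu\}\ \ (u\le3),\qquad E(u)\ge c\tau n^4u\ \ (u\le n^{-2}).\end{gathered}\tag{18}$$

We claim that $W(u)=\sqrt{1+u}-1-E(u)$ is a Bernstein function. By the Chebyshev recurrence,

$$E(u)=\tau\sum_{k=2}^{3n}e_k\Big(\frac2{2+u}\Big)^k,\qquad\sum_k|e_k|\le C^n .$$

Consequently,

$$W'(u)=\int_0^\infty e^{-ux}\,\frac{e^{-x}}{\sqrt x}\left[\frac1{2\sqrt\pi}+\tau\sum_ke_k\,k\,2^k\,\frac{x^{k+1/2}e^{-x}}{k!}\right]dx .$$

Since $x^{k+1/2}e^{-x}/k!\le k+2$, the second term in the bracket has absolute value at most $\tau C^n$. For small $c_0$ this is at most $\sqrt\tau$, so the bracket is positive. As $W(0)=0$, the claim follows.

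*Step 2: The ensemble.* Define

$$S(X)=\sqrt{a^2+X}-a,\qquad\Gamma(X)=\frac{aW(X/a^2)}{1+\gamma\,aW(X/a^2)}.$$

Then $\Gamma$ is a Bernstein function. Since $aW(X/a^2)=S(X)-aE(X/a^2)$,

$$0\le S(X)-\Gamma(X)\le aE(X/a^2)+\gamma S(X)^2.\tag{19}$$

For the variable nodes, let $\Lambda(y)=-\ln(1-y)$, $V=\Lambda^2+(2a-\gamma)\Lambda$ and $q=1-\gamma^2$. The Taylor coefficients of $V$ are nonnegative. Let $\tilde V$ be a Taylor polynomial of $V(qy)$ that is within $\gamma$ of it on $[0,1]$. Set

$$M=\frac{\tilde V(1)}p=\frac{(4+o(1))\ell^2}p,\qquad\lambda=\frac{\tilde V}{pM}.$$

For the check nodes, let $\Pi(z)=e^{-\Gamma(M(1-z))}$. This is the generating function of a Poisson mixture. On $[0,M]$, (19) gives $S-\Gamma\le2$. Since $p<1$, we have $\Gamma(M)\ge\sqrt M-3\ge2\ell$ for small $\epsilon$. Thus $1-\Pi(0)\ge q$.

Obtain $\rho$ from $(\Pi(z)-\Pi(0))/(1-\Pi(0))$ by replacing each power $z^k$ with $z^{\min\{k,N\}}$, where $N=\lceil M/\gamma\rceil$. This replacement increases the function on $[0,1]$, decreases its derivative at $1$, and adds at most $\gamma/M$ to its integral.

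*Step 3: Rate and spread.* Use (18), (19), the bound $S-\Gamma\le2$, and $dX=2(a+S)\,dS$. Then

$$\int_0^Me^{-\Gamma}dX\le\int_0^\infty e^{-S}\Big(1+e^2\big[aE(X/a^2)+\gamma S^2\big]\Big)dX=2+2a+\mathcal O(\gamma).$$

Hence $M\int\rho\le2+2a+\mathcal O(\gamma)$. On the other hand,

$$pM\int\lambda\ge\int_0^qV-\gamma=2+2a-\mathcal O(\gamma).$$

Dividing gives $p/(1-R_c)\ge1-\mathcal O(\gamma)$. Moreover, $\Gamma'(0)\le1/(2a)$ gives $\rho'(1)\le M/(2aq)$. Therefore $\nu=\rho'(1)\int\rho\le3/a=\kappa$.

*Step 4: Iterations.* By (2) and Step 2, $qy_{t+1}\le1-e^{-\Gamma(V(qy_t))}$. In terms of $s_t=\Lambda(qy_t)$, this reads

$$s_{t+1}\le\Gamma(s_t^2+2as_t-\gamma s_t).$$

The function $\Gamma$ is increasing, $S$ is concave, and $S(s^2+2as)=s$. We obtain three bounds:

$$s_{t+1}\le\frac{s_t}{1+\gamma s_t},\qquad s_{t+1}\le s_t-\frac{\gamma s_t}{2(a+s_t)},\qquad s_{t+1}\le s_t-aE\Big(\frac{s_t^2+2as_t}{a^2}\Big).$$

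By the first bound, $1/s_t$ grows by at least $\gamma$ per iteration. So $s_t\le1$ after $\lceil1/\gamma\rceil$ iterations. By the second, $s_t\le a$ after at most $\lceil4/\gamma\rceil$ more.

Now put $x_t=s_t/a\le1$. The argument of $E$ in the third bound lies in $[2x_t,3x_t]$. By (18),

$$x_{t+1}\le x_t-c\tau\min\{1,nx_t\}.$$

Hence $x_t\le1/(3n^2)$ after another $\mathcal O\big(\tau^{-1}(1+\ln(3n)/n)\big)=\mathcal O(1/\gamma)$ iterations. From then on, (18) gives $x_{t+1}\le(1-c\tau n^4)x_t$.

Since $P_t\le y_t^2\le4x_t^2$, we conclude that $P_t\to0$ and

$$Q(b)=\mathcal O\Big(\frac1\gamma+\frac{\ln(1/b)}{\tau n^4}\Big)\qquad\text{for all }b\in(0,1).$$

Finally, $P_t\to0$ implies $\int\rho>p\int\lambda\ge1/M$. Thus $d\le M=\mathcal O(\ell^2)$. ∎
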